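# Saddle points of the accelerated two-step Levenberg–Marquardt method: a sharp step-size threshold under a curvature bound, and a trap created by the Metropolis criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accelerated two-step Levenberg–Marquardt (LM) method truncates the size of its second step at a cap. Zhu, Yang and Cao adjust this cap by a modified Metropolis criterion and prove first-order stationarity. We study how far their theorem extends to the avoidance of strict saddle points, for $C^2$ systems and an LM parameter that gives positive weight to the residual. Suppose that the largest Hessian eigenvalue at a strict saddle is small relative to the least admissible LM parameter. If the caps are fixed in advance and bounded by some $A<3+2\sqrt2$, then almost every orbit leaves a neighborhood of the saddle. Under the same curvature bound, this fails for every constant cap above $3+2\sqrt2$. It also fails for the Metropolis criterion, although that criterion only produces caps in $(1,2]$. Each of these counterexamples consists of one quadratic and two linear equations, and has a nondegenerate saddle that attracts an open set, even after small $C^2$ perturbations. On the same systems, the constant cap $4$ drives the residual to zero from almost every starting point. A third example shows that the curvature bound cannot be dropped.

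**Keywords:** nonlinear equations; Levenberg–Marquardt method; Metropolis criterion; strict saddle point; sharp threshold

**Mathematics Subject Classification:** 65K05, 90C30

## 1. Introduction

Many solvers treat the nonlinear equations
$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^m,$$
by decreasing $f=\frac12\|F\|^2$. Let $J=F'$ and $g=\nabla f=J^TF$. The Levenberg–Marquardt (LM) method [1, 2] uses the step
$$\tilde d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k. \tag{1.1}$$
Fan [3] controlled $\lambda_k$ by a trust region ratio. In [4], she obtained cubic convergence by adding the approximate step
$$\hat d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_k),\qquad y_k=x_k+\tilde d_k. \tag{1.2}$$
Her accelerated method [5] takes
$$s_k=\tilde d_k+\alpha_k\hat d_k,\qquad \alpha_k=\min\{\tilde\alpha_k,\hat\alpha_k\},\qquad \tilde\alpha_k=1+\frac{\lambda_k\|\hat d_k\|^2}{\|J_k\hat d_k\|^2}, \tag{1.3}$$
with a constant upper bound $\hat\alpha_k$. We call this bound the *cap*.

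Zhu, Yang and Cao [6] observed that the effect of the cap on convergence had not been examined. Their AATLM algorithm adjusts it by a rule modeled on simulated annealing. They proved $g_k\to0$ [6, Theorem 2.1] and a local rate near roots.

The limit $g_k\to0$ does not imply $F_k\to0$, since $f$ may have local minimizers that are not roots. The natural strengthening is that *strict saddles* are avoided from almost every starting point. These are the stationary points at which $\nabla^2f$ has a negative eigenvalue.

Lee et al. [7] proved such avoidance for several first-order methods with small fixed steps. Davis and Drusvyatskiy [8] proved a local version for the relaxed proximal linear method, which for least squares is a relaxed one-step LM method with a fixed parameter. Muşat and Boumal treated a stabilized Armijo search [9] and prescribed sequences of iteration maps [10]. These results do not cover (1.3). Near a saddle, $\tilde\alpha_k$ depends on the direction of approach, so the iteration map is in general not differentiable there. Moreover, the Metropolis cap may switch forever.

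In the negative direction, the smooth examples in [9, 11] use an exceptional step size that collapses an open set onto a null set. Nonsmooth objectives give further examples [8, Section 1.1]. Our examples are polynomial and stable under perturbation.

The contributions are as follows. First, under a curvature bound at the saddle, prescribed caps bounded by $A<3+2\sqrt2$ give local avoidance in every dimension, even at degenerate saddles (Theorem 3.1). Second, the constant $3+2\sqrt2$ cannot be increased, however strong the curvature bound (Theorem 4.1). Third, the Metropolis criterion destroys avoidance under the same conditions (Theorem 4.2). In particular, there is a system on which AATLM stalls at a saddle from an open set, while the same algorithm with cap $4$ succeeds almost everywhere. Theorem 4.3 shows that some curvature bound is needed.

Section 2 states the algorithm and its local model. Section 3 proves avoidance, Section 4 gives the counterexamples, and Section 5 concludes.

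## 2. Algorithm and local model

We use the LM parameter of [6],
$$\lambda_k=\mu_k\ell(x_k),\qquad \ell=\theta\frac{\|F\|}{1+\|F\|}+(1-\theta)\frac{\|g\|}{1+\|g\|}, \tag{2.1}$$
with $0<\theta\le1$. The experiments in [6] take $\theta=0.6$. Since we study limits, the stopping tolerance is zero.

**Algorithm 1.**

**Step 0.** Choose $x_0$, $\mu_0\ge m_0>0$, $0<q_0<q_1<q_2<1$ and $a_1>1>a_2>0$.

**Step 1.** If $g_k=0$, stop and regard all later iterates as equal to $x_k$.

**Step 2.** Compute $s_k$ from (1.1)–(1.3) and (2.1), with $s_k=\tilde d_k$ if $\hat d_k=0$.

**Step 3.** Compute
$$r_k=\frac{Ared_k}{Pred_k}=\frac{\|F_k\|^2-\|F(x_k+s_k)\|^2}{\|F_k\|^2-\|F_k+J_k\tilde d_k\|^2+\|F(y_k)\|^2-\|F(y_k)+\alpha_kJ_k\hat d_k\|^2}.$$
Put $x_{k+1}=x_k+s_k$ if $r_k\ge q_0$, and $x_{k+1}=x_k$ otherwise.

**Step 4.** Let $\mu_{k+1}$ be $a_1\mu_k$, $\mu_k$ or $\max\{a_2\mu_k,m_0\}$ according as $r_k\le q_1$, $q_1<r_k\le q_2$ or $r_k>q_2$. Return to Step 1.

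The caps are *prescribed* if the sequence $(\hat\alpha_k)$ does not depend on $x_0$. The constant caps $0$ and $1$ give the trial steps of [3] and [4], and [6] uses the cap $4$ when testing the method of [5]. AATLM is Algorithm 1 with a given $\hat\alpha_0\ge1$ and, for $k\ge1$,
$$\hat\alpha_k=\begin{cases}2,&|r_{k-1}-1|\le\tau,\\ 1+e^{-|r_{k-1}-1|/T_k},&\text{otherwise.}\end{cases} \tag{2.2}$$
Here $0<\tau<1$, and $(T_k)$ is any fixed positive sequence tending to zero.

**Assumption 2.1.** *The map $F$ is $C^2$, the point $\bar x$ satisfies $g(\bar x)=0$ and $F(\bar x)\ne0$, and the caps lie in $[0,A]$ for some $A\ge1$.*

A strict saddle always has $F(\bar x)\neq0$. For a value $\mu\ge m_0$, define
$$B=\frac{J(\bar x)^TJ(\bar x)}{\mu\ell(\bar x)},\qquad H=\frac{\nabla^2f(\bar x)}{\mu\ell(\bar x)},\qquad M=(I+B)^{-1},\qquad P_\alpha=M+\alpha M^2.$$
For a vector $g\ne0$ and $p=M^2g$, put
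$$\tilde\alpha(g)=1+\frac{\|p\|^2}{p^TBp}\in(1,\infty],\qquad R_\alpha(g)=\frac{2g^TP_\alpha g-g^TP_\alpha HP_\alpha g}{2g^TP_\alpha g-g^TP_\alpha BP_\alpha g}.$$

**Lemma 2.1.** *Let Assumption 2.1 hold, and let $\bar\mu\ge m_0$ and $\epsilon>0$. Suppose that $x_k$ is close enough to $\bar x$, $g_k\ne0$ and $\mu_k\le\bar\mu$. Then $\|s_k\|=O(\|g_k\|)$, the denominator of $R_{\alpha_k}(g_k)$ is positive, and*
$$\begin{gathered}\|g(x_k+s_k)-(I-HP_{\alpha_k})g_k\|\le\epsilon\|g_k\|,\\ |\alpha_k-\min\{\hat\alpha_k,\tilde\alpha(g_k)\}|\le\epsilon,\qquad |r_k-R_{\alpha_k}(g_k)|\le\epsilon,\end{gathered} \tag{2.3}$$
*where the matrices correspond to $\mu=\mu_k$. The same holds, with the same matrices, for all systems sufficiently $C^2$-close to $F$ near $\bar x$.*

*Proof.* Drop the index $k$. First let $x$ range over a compact set, with $\lambda$ bounded away from zero. Then $\tilde d$ is bounded, and $E=F(y)-F(x)-J\tilde d=O(\|\tilde d\|^2)$. Since $g+J^TJ\tilde d=-\lambda\tilde d$,
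$$\hat d=(J^TJ+\lambda I)^{-1}(\lambda\tilde d-J^TE)=O(\|\tilde d\|). \tag{2.4}$$
The first difference in $Pred$ equals $\|J\tilde d\|^2+2\lambda\|\tilde d\|^2$. The second is nonnegative because $0\le\alpha\le\tilde\alpha$. Expanding the squares and using Taylor's theorem gives
$$\begin{gathered}Pred\ge2\lambda\|\tilde d\|^2,\qquad Pred=-2g^Ts-\|Js\|^2-2\alpha E^TJ\hat d,\\ Ared=-2g^Ts-s^T\nabla^2f(x')s\end{gathered} \tag{2.5}$$
for some $x'\in[x,x+s]$. In particular,
$$|r-1|=O(1/\lambda). \tag{2.6}$$

Now let $x\to\bar x$ and let the $C^2$ perturbation tend to zero. Uniformly in $\mu\in[m_0,\bar\mu]$,
$$\mu\ell(\bar x)\tilde d=-Mg+o(\|g\|),\qquad \mu\ell(\bar x)\hat d=-M^2g+o(\|g\|).$$
This gives the first estimate in (2.3). The second follows because $t\mapsto\min\{\hat\alpha,1+1/t\}$ is $A^2$-Lipschitz on $[0,\infty)$. The remaining claims follow from (2.5), since $Pred\ge c\|g\|^2$ for some $c>0$. □

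We call a nondegenerate strict saddle a *trap* if each of its neighborhoods contains a nonempty open set of starting points whose iterates stay in that neighborhood and converge R-linearly to the saddle. The trap is *robust* if the nearby saddle of every sufficiently $C^2$-close system is also a trap.

**Remark 2.1.** Let $\bar x$ be a nondegenerate strict saddle, and fix $\epsilon$ and $\bar\mu$. Suppose that an induction using only (2.3) and the update rules gives $\mu_k\le\bar\mu$ and $0<\|g_k\|\le Cq^k\|g_0\|$, with $q<1$, for all $g_0$ in a nonempty open cone. Then $\bar x$ is a robust trap.

Indeed, for $F$ and all nearby systems, the gradient is a bi-Lipschitz coordinate near $\bar x$, and its only zero there is a nondegenerate saddle. Since $\|s_k\|=O(\|g_k\|)$, the iterates remain where (2.3) is valid once $\|g_0\|$ is small.

## 3. Saddle avoidance with prescribed caps

The threshold comes from the following identity. We write $\|v\|_P^2=v^TPv$.

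**Lemma 3.1.** *Let $B\succeq0$, $p=M^2g$ and $Bp\ne0$. Put $\alpha=\tilde\alpha(g)$ and $P=P_\alpha$, and let $D$ be the derivative at $g$ of $g\mapsto P_{\tilde\alpha(g)}g$. For every $v$, with $c=p^Tv/p^TBp$,*
$$Dv=Pv+\dot\alpha p,\qquad \dot\alpha=\frac{2p^T(I-BP)v}{p^TBp}, \tag{3.1}$$
$$v^TDv=\|v-cBp\|_P^2+c^2p^TB(2I-BP)p. \tag{3.2}$$

*Proof.* Differentiate $\tilde\alpha=p^T(I+B)p/p^TBp$ and use $(I+B-\alpha B)M^2=I-BP$. This gives (3.1). Hence
$$v^TDv=v^TPv-2c\,p^TBPv+2c^2p^TBp,$$
and completing the square gives (3.2). □

The eigenvalues of $BP_\alpha$ are $(1-\nu)(1+\alpha\nu)$, where $\nu\in(0,1]$ runs through the eigenvalues of $M$. For $\alpha\le A$, they are at most
$$\kappa=\frac{(1+A)^2}{4A}.$$
For $A\ge1$, we have $\kappa<2$ exactly when $A<3+2\sqrt2$.

**Lemma 3.2.** *Let $1\le A<3+2\sqrt2$ and $\chi=(2-\kappa)/300$. For $B\succeq0$ and $\hat\alpha\in[0,A]$, put $\Phi(g)=P_{\min\{\hat\alpha,\tilde\alpha(g)\}}g$ and $\Phi(0)=0$. Then $v=g-g'$ and $\Delta=\Phi(g)-\Phi(g')$ satisfy*
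$$v^T\Delta\ge\chi\max\{v^TMv,\|\Delta\|^2\}. \tag{3.3}$$

*Proof.* The map $\Phi$ is continuous. Along $[g',g]$, its branch is determined by the sign of the quadratic $\|p\|^2-(\hat\alpha-1)p^TBp$, so there are finitely many pieces. By integration and Jensen's inequality, it suffices to prove (3.3) on each piece with $\Delta$ replaced by the derivative in the direction $v$.

Where the cap is active, this follows from $M\preceq P_{\hat\alpha}\preceq7I$. Elsewhere, (3.2) gives
$$v^TDv\ge\|v-cBp\|_P^2+(2-\kappa)c^2\|p\|_B^2.$$
Put $N=(v^TDv/(2-\kappa))^{1/2}$. Then $|c|\|p\|_B\le N$. Since $\|Bp\|_P\le\sqrt\kappa\|p\|_B$, the Cauchy–Schwarz inequality gives
$$\|v\|_P\le\|v-cBp\|_P+\sqrt\kappa\,|c|\|p\|_B\le\sqrt2N.$$
By (3.1),
$$|\dot\alpha|\|p\|_B\le2|c|\|p\|_B+2\sqrt\kappa\|v\|_P\le6N.$$
Finally, $\|p\|^2=(\alpha-1)\|p\|_B^2\le5\|p\|_B^2$. Thus $\|Dv\|^2\le(\sqrt{14}+6\sqrt5)^2N^2\le300N^2$ and $v^TMv\le2N^2$. □

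The next proof uses the classical method of invariant cones, with the Hessian as an indefinite Lyapunov form, as in the inertia theorem [12].

**Theorem 3.1.** *Let $F$ be $C^2$, $1\le A<3+2\sqrt2$ and $\chi_0=\min\{\chi,(1-q_2)/(1+A)\}$. Let $\bar x$ be a strict saddle satisfying the curvature bound*
$$\nabla^2f(\bar x)\preceq\chi_0\,m_0\ell(\bar x)I. \tag{3.4}$$
*There is a closed ball $U$ centered at $\bar x$ such that, for every prescribed sequence of caps in $[0,A]$, the set $W=\{x_0:x_k\in U\text{ for all }k\}$ has Lebesgue measure zero.*

*Proof.* For every $\mu\ge m_0$ we have $H\preceq\chi_0I$. The numerator of $R_\alpha(g)$ is therefore at least $(1+q_2)g^TP_\alpha g$, and its denominator is at most $2g^TP_\alpha g$. By Lemma 2.1, for each fixed $\bar\mu$,
$$r_k>q_2\quad\text{if }\mu_k\le\bar\mu\text{ and }x_k\text{ is close enough to }\bar x. \tag{3.5}$$
For small $U$, all orbits from $W$ thus use the same values $\mu_k=\max\{a_2^k\mu_0,m_0\}$. They follow the same continuous maps $x\mapsto x+s(x)$, with $s=0$ at stationary points. In particular, $W$ is closed.

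Fix one of these finitely many values of $\mu$. Let $x,x'\to\bar x$ and $\delta=x-x'$. The functions $J$ and $\ell$ are locally Lipschitz, $g$ is $C^1$, and $g(\bar x)=0$. Hence
$$\tilde d(x)-\tilde d(x')=-MH\delta+o(\|\delta\|).$$
The linear terms in $E(x)-E(x')$ cancel, so this difference is $o(\|\delta\|)$. By (2.4),
$$\hat d(x)-\hat d(x')=-M^2H\delta+o(\|\delta\|).$$

Apply Lemma 3.2 to $B_x=J(x)^TJ(x)/(\mu\ell(x))$ and the vectors
$$\gamma=-(I+B_x)^2\hat d(x),\qquad \gamma'=-(I+B_x)^2\hat d(x').$$
The step size that $\Phi$ assigns to $\gamma$ is the actual step size at $x$. The one assigned to $\gamma'$ differs from the actual step size at $x'$ by at most $A^2\|B_x-B_{x'}\|=O(\|\delta\|)$, and it multiplies $\hat d(x')=o(1)$. Put $v=\gamma-\gamma'$ and $\Delta=\Phi(\gamma)-\Phi(\gamma')$. Uniformly in the cap, we obtain
$$v=H\delta+o(\|\delta\|),\qquad \delta_+:=\delta+s(x)-s(x')=\delta-\Delta+o(\|\delta\|).$$
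By (3.3), $\|\Delta\|\le\|v\|/\chi$ and $\Delta^TH\Delta\le\chi\|\Delta\|^2\le v^T\Delta$. Therefore
$$\delta_+^TH\delta_+\le\delta^TH\delta-v^T\Delta+o(\|\delta\|^2).$$
Write $\mathcal H=\nabla^2f(\bar x)$. Using (3.3) again, we find $c_1,c_2>0$, common to all steps, such that
$$\begin{aligned}\delta_+^T\mathcal H\delta_+&\le\delta^T\mathcal H\delta-c_1\|\mathcal H\delta\|^2+o(\|\delta\|^2),\\ \|\delta_+\|^2&\le\|\delta\|^2+c_2\|\delta\|\|\mathcal H\delta\|+o(\|\delta\|^2).\end{aligned}$$

Let $h$ be the least modulus of a nonzero eigenvalue of $\mathcal H$. Choose $0<\omega<h$ with $c_2\sqrt{\omega/h}\le c_1/4$, and put $\Gamma(\delta)=\delta^T\mathcal H\delta+\omega\|\delta\|^2$. If $\Gamma(\delta)<0$, then
$$\|\mathcal H\delta\|^2\ge h|\delta^T\mathcal H\delta|\ge h\max\{\omega\|\delta\|^2,|\Gamma(\delta)|\}.$$
After shrinking $U$, it follows that
$$\Gamma(\delta_+)\le\Gamma(\delta)-\tfrac12c_1\|\mathcal H\delta\|^2\le\left(1+\tfrac12c_1h\right)\Gamma(\delta).$$
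Two orbits with $\Gamma(x_0-x_0')<0$ therefore cannot both stay in $U$. Each line parallel to a fixed eigenvector of $\mathcal H$ with negative eigenvalue meets $W$ at most once. Fubini's theorem completes the proof. □

## 4. Counterexamples

The first two examples belong to one family. We write vector components as superscripts. The *data* are:

- a matrix $B=\operatorname{diag}(0,b_2,b_3)$ with $b_2,b_3>0$;
- a vector $\bar g\in\mathbb R^3$ with nonzero components, and a number $\alpha_*>0$;
- a symmetric matrix $K\succeq0$ with range $V=u^\perp$, where $u=P_{\alpha_*}\bar g$.

For $\eta>0$, put $\bar\lambda=m_0\theta/2$, $H=\eta^2\bar g\bar g^T-\eta K$, and
$$F(x)=\Big(1+\tfrac{\bar\lambda}2x^T(H-B)x,\ \ \sqrt{\bar\lambda b_2}\,x^{(2)},\ \ \sqrt{\bar\lambda b_3}\,x^{(3)}\Big)^T. \tag{4.1}$$

The origin is stationary, and $B,H$ are its matrices from Section 2 for $\mu=m_0$. Since $u^T\bar g>0$, the form $H$ is positive on $u$ and negative definite on $\bar g^\perp$. So the origin is a nondegenerate strict saddle. Implied constants below depend only on the data and the algorithm parameters.

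**Lemma 4.1.** *Fix the data and $1\le A<3+2\sqrt2$. For all small $\eta$, system (4.1) has the following properties.*

*(a) It has exactly two roots, both nonsingular, and $f$ has bounded level sets. There are at most three other stationary points. All are strict saddles, have Hessian $O(\eta)$, and satisfy (3.4).*

*(b) For every prescribed sequence of caps in $[0,A]$, Algorithm 1 gives $F(x_k)\to0$ for almost every $x_0\in\mathbb R^3$.*

*Proof.* (a) Since $u$ is not parallel to $e_1$, we have $K_{11}>0$, so $H_{11}<0$ for small $\eta$. This gives the claims on roots and level sets. Let $\varphi$ be the first component of $F$, and let $S=H-B$. Then
$$g=\bar\lambda\big(\varphi H+(1-\varphi)B\big)x,\qquad \nabla^2f=\bar\lambda\big(\varphi H+(1-\varphi)B\big)+\bar\lambda^2Sxx^TS.$$
Let $x\ne0$ be stationary and not a root. Then $Bx\ne0$, and $x^Tg=0$ gives
$$\bar\lambda x^TBx=2\varphi(1-\varphi). \tag{4.2}$$
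Thus $0<\varphi<1$, and $(H/\eta+tB)x=0$ for $t=(1-\varphi)/(\eta\varphi)>0$.

The quadratic $t\mapsto\det(H/\eta+tB)$ has bounded coefficients and a positive constant term. Its leading coefficient tends to $-K_{11}b_2b_3$. It therefore has exactly one positive root, which is simple and bounded. This determines $\varphi=1-O(\eta)$ and the line containing $x$, and (4.2) leaves at most two points.

By (4.2) and $(Hx)^{(1)}=0$, these points satisfy $\|x\|^2=O(\eta)$. Their Hessians are $O(\eta)$, with first diagonal entry $\bar\lambda\varphi H_{11}<0$. Since $\|F\|\to1$ at all the saddles, (3.4) follows.

(b) Suppose $F_k\not\to0$. The iterates are bounded and $\ell(x_k)$ is bounded away from zero, so (2.6) shows that $\mu_k$ is bounded. Unless the algorithm stops, infinitely many steps are accepted. By (2.5), each decreases $f$ by at least a fixed multiple of $\|g_k\|^2$. Hence $g_k\to0$ and $s_k\to0$. The stationary set is finite, so $x_k$ converges to a saddle.

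By (3.5), either the algorithm stops there or eventually $\mu_k=m_0$. Apply Theorem 3.1 at each saddle, with initial value $m_0$ and caps $\hat\alpha_k,\hat\alpha_{k+1},\ldots$. This gives null sets $N_k$, independent of $x_0$, such that $x_k\in N_k$ for some $k$.

We now pull these sets back, following the argument of [9]. Only countably many values of $\mu$ and of the cap can occur. It therefore suffices to show that null sets have null preimages under
$$G(x)=x+\tilde d(x)+\alpha\hat d(x),$$
where $\mu\ge m_0$ is fixed and $\alpha$ is either a constant in $[0,A]$ or the uncapped step size at $x$.

The set $\Omega=\{g\ne0\}$ is connected, and $\tilde d,\hat d$ are real analytic on it. Thus $\det G'$ is an analytic function divided by a power of $\|J\hat d\|^2$.

Let $x=tH^{-1}e_3$ with $t\downarrow0$. Then $\hat d/t$ tends to a nonzero multiple of $e_3$, so $J\hat d\not\equiv0$. A Rayleigh quotient is stationary at an eigenvector, so $\|\hat d\|\|\nabla\alpha\|\to0$. The difference estimates in the proof of Theorem 3.1 now give
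$$G'(x)\to I-\frac{m_0}{\mu}P_\alpha H,\qquad \alpha\le\max\Big\{A,\,1+\frac{\mu}{m_0b_3}\Big\},$$
where $P_\alpha$ corresponds to $\mu$. The subtracted matrix has norm at most $(2+A+1/b_3)\|H\|<1$ for small $\eta$, uniformly in $\mu$. By analyticity, $G$ is a local diffeomorphism outside a null set. This proves the claim. □

Since $u^T\bar g>0$, gradients near the ray of $\bar g$ can be written uniquely as
$$g_k=t_k(\bar g+z_k),\qquad t_k>0,\quad z_k\in V.$$

**Lemma 4.2.** *Let the caps be bounded, and let (2.3) hold for system (4.1) with $\epsilon=\eta^3$ and $\mu_k\le\mu_0$. There are $\rho_0,c>0$ such that, for small $\eta$ and $\|z_k\|\le\rho_0$,*
$$r_k\ge1-O(\eta)>q_2,\qquad \|g_{k+1}-g_k\|=O(\eta)\|g_k\|.$$
*If also $\mu_k=m_0$, then*
$$0<t_{k+1}\le(1-c\eta^2)t_k,\qquad z_{k+1}=z_k+\eta KP_{\alpha_k}(\bar g+z_k)+O(\eta^2). \tag{4.3}$$

*Proof.* The first claims follow from $H=O(\eta)$ and $B\succeq0$. For $\mu_k=m_0$, (2.3) gives
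$$\frac{g_{k+1}}{t_k}=\big(1-\eta^2\bar g^TP_{\alpha_k}(\bar g+z_k)\big)\bar g+z_k+\eta KP_{\alpha_k}(\bar g+z_k)+O(\eta^3).$$
For small $\rho_0$ we have $\bar g^TP_{\alpha_k}(\bar g+z_k)\ge\frac12\bar g^TM\bar g$. Separate the components along $\bar g$ and $V$. □

By Remark 2.1, the origin is a robust trap once we show that $\|z_k\|\le\rho_0$ for all $k$ and all small $z_0$. While this bound holds, $\mu_k$ decreases to $m_0$ in a number of steps independent of $\eta$. The first $k_0$ steps change $z$ by only $O(k_0\eta)$.

We first show that the constant in Theorem 3.1 is sharp.

**Theorem 4.1.** *Let $\hat\alpha>3+2\sqrt2$, and fix any admissible values of the other parameters. There are data such that, for all small $\eta$, the origin is a robust trap of system (4.1) for Algorithm 1 with the constant cap $\hat\alpha$.*

*Proof.* Choose $\alpha_*\in(3+2\sqrt2,\hat\alpha)$. For small $\sigma>0$, let
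$$B=\operatorname{diag}(0,\sqrt2,1/\sigma),\qquad p=\Big(\sqrt{(\alpha_*-1)(\sqrt2+\sigma)-1-\sigma^2},\ 1,\ \sigma\Big)^T,$$
and let $\bar g=M^{-2}p$. Then $\tilde\alpha(\bar g)=\alpha_*$ and $u=(B+(1+\alpha_*)I)p$. Let $P$ and $D$ be as in Lemma 3.1 at $\bar g$. Note that
$$(BP)_{22}=2-\sqrt2+\frac{\sqrt2\,\alpha_*}{3+2\sqrt2}>2.$$

Take $v=(0,\sqrt2,v^{(3)})^T\in V$. As $\sigma\to0$, we have $u^{(3)}\to1$, so $v^{(3)}$ stays bounded. Also $Bp=(0,\sqrt2,1)^T$, $P_{33}=O(\sigma)$, and the number $c$ in Lemma 3.1 tends to $1$. By (3.2),
$$v^TDv\to\sqrt2\,\big(2-(BP)_{22}\big)<0.$$
Fix $\sigma$ so that $v^TDv<0$.

Next we show $\det D>0$. By (3.1),
$$\det D=\det P\cdot\Big(1+\frac{2p^T(I-BP)P^{-1}p}{p^TBp}\Big).$$
Let $\nu_i=M_{ii}$, $\bar\nu=1-1/\alpha_*$ and $w_i=\alpha_*\nu_i^3(\nu_i-\bar\nu)(\bar g^{(i)})^2$. Since $\tilde\alpha$ is homogeneous of degree zero, $\sum_iw_i=p^T(I-BP)\bar g=0$. The function $\psi(\nu)=\nu/(1+\alpha_*\nu)$ is increasing, so
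$$p^T(I-BP)P^{-1}p=\sum_iw_i\big(\psi(\nu_i)-\psi(\bar\nu)\big)\ge0.$$

Let $\Pi$ be the orthogonal projection onto $V$. Homogeneity also gives $D\bar g=u$. In a basis consisting of $\bar g$ and an orthonormal basis of $V$, the bilinear form $x^TDy$ is therefore block triangular. Since $\bar g^Tu>0$, we obtain $\det(\Pi D|_V)>0$.

Choose $K=vv^T+\sigma'\Pi$ with $\sigma'>0$ small. Then $KD|_V$ has negative trace and positive determinant, so both of its eigenvalues have negative real part. By Lyapunov's theorem, there are a Euclidean norm $\|\cdot\|_*$ on $V$ and $\omega>0$ with $\|I+\eta KD|_V\|_*\le1-\omega\eta$ for small $\eta$.

When $\mu_k=m_0$ and $z_k$ is small, $\alpha_k=\tilde\alpha(\bar g+z_k)+O(\eta^3)$. Since $Ku=0$, (4.3) yields
$$\|z_{k+1}\|_*\le(1-\omega\eta)\|z_k\|_*+\eta\,O(\|z_k\|_*^2+\eta).$$
For a small fixed $\rho$ and all small $\eta$, the ball $\|z\|_*\le\rho$ is thus invariant. If $\|z_0\|_*<\rho/2$, the orbit also stays in this ball during the initial steps with $\mu_k>m_0$. □

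The caps produced by (2.2) are well below the threshold, but they depend on the orbit. We exploit this dependence by arranging that the switching acts as a sliding mode controller, an idea from control theory [13].

**Theorem 4.2.** *Fix any $\tau\in(0,1)$, any cooling schedule $T_k\to0$, and any admissible values of the other parameters. There are data such that, for all small $\eta$, the origin is a robust trap of system (4.1) for the AATLM algorithm.*

*Proof.* **The switching surface.** Put
$$\beta_\alpha(g)=\frac{g^TP_\alpha BP_\alpha g}{g^TP_\alpha g},\qquad \beta_*=\frac{2\tau}{1+\tau},\qquad \nu_*=\sqrt{1-\beta_*}.$$
In the setting of Lemma 4.2 with $\mu_k=m_0$, we have $r_k>1-\tau$ and $2/r_k=2-\beta_{\alpha_k}(g_k)+O(\eta)$. Hence
$$\hat\alpha_{k+1}=2\iff\beta_{\alpha_k}(g_k)+O(\eta)\le\beta_*. \tag{4.4}$$

Choose $B$ so that $M=\operatorname{diag}(\nu_1,\nu_2,\nu_3)=\operatorname{diag}(1,\nu_*,\nu_*/2)$. Since $BP_1=I-M^2$,
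$$\beta_1(g)-\beta_*=\frac{\sum_i\nu_i(1+\nu_i)(\nu_*^2-\nu_i^2)(g^{(i)})^2}{g^TP_1g}.$$
Take $\bar g=(\sigma\gamma,1,\sigma)^T$, where $\gamma>0$ makes the first and third terms cancel. Then $\beta_1(\bar g)=\beta_*$.

Let $\alpha'=\min\{2,\tilde\alpha(\bar g)\}$. As $\sigma\to0$, this tends to $\alpha''=\min\{2,1/(1-\nu_*)\}>1$, and
$$\beta_{\alpha'}(\bar g)\to(1-\nu_*)(1+\alpha''\nu_*)>\beta_*.$$
Fix $\sigma>0$ with $\beta_{\alpha'}(\bar g)>\beta_*$. Write $\alpha'=1+4\delta$, so that $0<\delta\le1/4$, and set $\alpha_*=1+\delta$.

**The choice of $K$.** Let $p=M^2\bar g$ and $a=\nabla\beta_1(\bar g)$. The vector $a$ is a positive multiple of $P_1(\nu_*^2I-M^2)\bar g$. Thus $a^{(2)}=0$ and $a^{(1)}\bar g^{(1)}=-a^{(3)}\bar g^{(3)}<0$. Consequently,
$$a^T\bar g=0,\qquad a^TP_\alpha^{-1}p=\sum_ia^{(i)}\bar g^{(i)}\frac{\nu_i}{1+\alpha\nu_i}<0\quad(\alpha\ge0). \tag{4.5}$$

Let $w\ne0$ be orthogonal to $M\bar g$ and $M^2\bar g$. Then $w\in V$. Also $a^Tw\ne0$. Otherwise the strictly concave function $(1+\nu)(\nu_*^2-\nu^2)$ would agree with an affine function at the three points $\nu_i$.

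Choose $c$ so that $v_0=P_{\alpha_*}^{-1}p-c\bar g\in V$. By (4.5), $a^Tv_0<0$. Scale $w$ so that $a^Tw=-a^Tv_0$, and set
$$v_1=v_0+2w,\qquad v_2=v_0+w.$$
Then $a^Tv_1>0$ and $a^Tv_2=0$. Since $P_{\alpha_*}v_0=p-cu$, we have $w^TP_{\alpha_*}v_0=0$ and $p^Tv_1=v_0^TP_{\alpha_*}v_0>0$. In particular, $v_1,v_2$ form a basis of $V$. Define
$$K=\frac{v_1v_1^T}{p^Tv_1}+ww^T.$$
Then $Kp=v_1$, so $KP_\alpha\bar g=(\alpha-\alpha_*)v_1$. Since $w=v_1-v_2$, the $v_2$-coordinate of $Kq$ is $-w^Tq$ for every vector $q$.

Put $\omega(\alpha)=w^TP_\alpha v_2$. We have $\omega(\alpha_*)=w^TP_{\alpha_*}w>0$. If $\omega(\alpha)=0$ for some $\alpha\in[1,2]$, then $P_\alpha v_2\in w^\perp=\operatorname{span}\{P_\alpha\bar g,p\}$. Hence $v_2=c_1\bar g+c_2P_\alpha^{-1}p$. Multiplying by $a^T$ gives $c_2=0$, which is impossible because $0\ne v_2\in V$. Thus $\omega\ge\omega_0>0$ on $[1,2]$.

**An invariant box.** Write $z_k=\xi_kv_1+\zeta_kv_2$. For $\mu_k=m_0$, (4.3) and Taylor's theorem give
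$$\xi_{k+1}=\xi_k+\eta\big(\alpha_k-\alpha_*+O(\|z_k\|+\eta)\big), \tag{4.6}$$
$$\zeta_{k+1}=\big(1-\eta\,\omega(\alpha_k)\big)\zeta_k+\eta\,O(|\xi_k|+\eta), \tag{4.7}$$
$$\beta_1(g_k)=\beta_*+(a^Tv_1)\xi_k+O(\|z_k\|^2). \tag{4.8}$$

Fix a small $\rho>0$. Choose $k_0\ge1$ so that $a_2^{k_0}\mu_0\le m_0$ and $e^{-\tau/T_k}\le\rho^4$ for $k\ge k_0$. Let $\eta\le\rho^4/k_0$ and $\|z_0\|<\rho^4$. Then $\|z_k\|=O(\rho^4)$ for $k\le k_0$. We prove by induction that
$$|\xi_k|\le\rho^3,\qquad |\zeta_k|\le\rho^2\qquad(k\ge k_0).$$
The second bound propagates by (4.7), because
$$|\zeta_{k+1}|\le(1-\eta\omega_0)\rho^2+O(\eta\rho^3)\le\rho^2.$$

Call a step *high* if its cap is $2$, and *low* otherwise. A high step has $\alpha_k=\alpha'+O(\rho^2)$ and changes $\xi$ by $\eta(3\delta+O(\rho^2))$. A low step has $\alpha_k=1+O(\rho^4)$ and changes $\xi$ by $\eta(-\delta+O(\rho^2))$. Both changes have modulus below $\eta$. For small $\rho$, (4.4), (4.8) and $\beta_{\alpha'}(\bar g)>\beta_*$ give three rules:

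1. A high step is followed by a low step.
2. A low step with $\xi_k\ge\rho^3/2$ is followed by a low step.
3. A low step with $\xi_k\le-\rho^3/2$ is followed by a high step.

During a stay in $\{\xi\ge\rho^3/2\}$, every step after the first is low and decreases $\xi$. During a stay in $\{\xi\le-\rho^3/2\}$, high and low steps alternate, and each consecutive pair increases $\xi$. Each stay begins within $\eta$ of the boundary of its region. Therefore $|\xi_{k+1}|\le\rho^3/2+2\eta\le\rho^3$, which closes the induction. □

**Remark 4.1.** The proof is unchanged if the cap in (2.2) is replaced by $1+\varsigma(\hat\alpha_k-1)$ for any $\varsigma\in(0,1]$, with $1+\varsigma$ in place of $2$. Thus arbitrarily small variations of the cap can create a trap when they are driven by $r_{k-1}$.

**Remark 4.2.** By Lemma 4.1, the systems in Theorems 4.1 and 4.2 have no spurious local minimizers. The constant caps $0$, $1$, $2$ and $4$ give $F(x_k)\to0$ on them almost everywhere. The ratio $\|\nabla^2f(0)\|/\bar\lambda$ can be arbitrarily small, while $\|J(0)\|^2/\bar\lambda$ stays fixed.

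The bounded Jacobian required in [6, Assumption 2.1] is obtained by smoothly cutting off the quadratic term outside a large ball. This preserves the two roots and the trapped orbits.

Finally, without (3.4), the update of $\mu_k$ can itself stabilize a saddle. The mechanism is periodic forcing, as in vibrational control [14].

**Theorem 4.3.** *Let $q_0=10^{-4}$, $q_1=1/4$, $q_2=3/4$, $a_1=4$ and $a_2=1/4$, as in the experiments of [6]. For every constant cap $\hat\alpha\ge0$, there is a quadratic map $F:\mathbb R^3\to\mathbb R^3$ with a robust trap whose Hessian has exactly one negative eigenvalue.*

*Proof.* The function $(1-h/4)(h-1)^4$ is strictly increasing on $[2.2,2.25]$ and equals $1$ at an interior point $h$. Put $\Lambda=(h-1)^4$ and
$$L=\begin{pmatrix}1/20&h/4&h\gamma/4\\-\Lambda/400&-17/400&0\\0&0&17c/4\end{pmatrix}.$$
The leading $2\times2$ block has trace $3/400$ and determinant $(5h\Lambda-17)/8000>0$. Choose $c>0$ so that $17c/4$ is less than the real parts of its eigenvalues. The eigenvector of $L$ for $17c/4$, normalized to have third component $1$, has first component $\xi$ equal to a nonzero multiple of $\gamma$. Choose $\gamma$ so that $\xi^2=2/\Lambda$.

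Let $X$ be symmetric, with $X_{12}=\eta$, $X_{13}=\gamma\eta^2$, $X_{23}=0$ and all diagonal entries $e=(\eta^2+\gamma^2\eta^4)^{1/2}$. Its eigenvalues are $0,e,2e$.

Put $\pi(b)=(1+b)^{-1}+\hat\alpha(1+b)^{-2}$. The function $\pi(b/4)/\pi(b)-1$ vanishes at $0$ and has positive derivative there. Hence there is a singular $B\succeq0$, with $B=O(\eta)$, such that $\pi(B/4)=P(I+X)$ for $P=\pi(B)$. Set
$$\hat H=\operatorname{diag}(h_\eta,-\eta^2/100,c\eta^2),\qquad H=P^{-1/2}\hat HP^{-1/2},$$
where $h_\eta\to h$ solves $(1-h_\eta(1+e)/4)(h_\eta-1)^4=1-\eta^2/20$. Write $B=C^TC$ with $C\in\mathbb R^{2\times3}$. With $\bar\lambda=\mu_0\theta/2$, take
$$F(x)=\Big(1+\tfrac{\bar\lambda}2x^T(H-B)x,\ \sqrt{\bar\lambda}\,Cx\Big).$$

For small $\eta$, the cap is active near the origin. In the coordinates $P^{1/2}g$, the linear model in (2.3) is $I-\hat H$ at $\mu_0$, and $I-\frac14\hat H(I+X)$ at $4\mu_0$. Four steps at $\mu_0$ followed by one at $4\mu_0$ give
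$$\mathcal M=\big(I-\tfrac14\hat H(I+X)\big)(I-\hat H)^4.$$
With $Z=\operatorname{diag}(1,\eta,1)$, direct multiplication shows that
$$Z^{-1}\mathcal MZ=I-\eta^2(L+o(1)).$$
So $\mathcal M$ has a simple eigenvalue in $(0,1)$ that strictly dominates the others in modulus. Its eigenvector tends to $(\xi,0,1)^T$.

Along the five steps starting from this eigenvector, the model ratios tend to $1-\sigma_j/2$ for $j=0,1,2,3$, and then to $1-\sigma_4/8$. Here
$$\sigma_j=\frac{h\,\xi_j^2}{1+\xi_j^2},\qquad \xi_j^2=2(h-1)^{2j-4}.$$
Since $2.2<h<2.25$,
$$\tfrac12<\sigma_0<\sigma_1<\sigma_2<\tfrac32<\sigma_3<\sigma_4<1.9.$$
Thus three ratios lie in $(q_1,q_2)$, the fourth lies in $(q_0,q_1)$, and the fifth exceeds $q_2$. All five steps are accepted, and Step 4 reproduces the assumed cycle of $\mu_k$.

Fix a small $\eta$. These strict inequalities hold on a thin cone about the dominant eigenvector. In a norm adapted to the spectral splitting, $\mathcal M$ maps such a cone strictly into itself and contracts the dominant coordinate. Both properties survive the errors in (2.3) for small $\epsilon$. Remark 2.1 applies. □

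## 5. Conclusions

Under the curvature bound (3.4), prescribed caps bounded below $3+2\sqrt2$ give local avoidance of strict saddles, and no larger constant cap gives this guarantee. The Metropolis criterion loses it for every $\tau\in(0,1)$ and every cooling schedule. For $\theta>0$, the global convergence theorem of [6] therefore cannot be strengthened to second-order stationarity, even for generic systems and almost all starting points.

The rate analysis in [6] uses only that $\alpha_k$ is bounded and lies in $[1,\tilde\alpha_k]$. Replacing (2.2) by a prescribed schedule in $[1,A]$, with $A<3+2\sqrt2$, leaves that analysis unchanged and makes Theorem 3.1 available. We have not decided the endpoint $A=3+2\sqrt2$ or the case $\theta=0$, and we have not optimized $\chi_0$.
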